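\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsfonts,amsmath,amssymb,mathtools}

\newcommand{\R}{{\mathbb{R}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\X}{{\mathbf{X}}}
\newcommand{\T}{{\mathbf{T}}}
\newcommand{\U}{{\mathbf{U}}}
\newcommand{\Obs}{{\mathcal{U}}}
\newcommand{\Oo}{{\mathcal{O}}}
\newcommand{\Ball}{{\mathcal{B}}}
\newcommand{\dist}{{\mathsf{dist}}}
\newcommand{\Db}{{\overline{D}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{\LARGE \bf
Dimension-Free Circumvent Functions for Reach-Avoid-Stay Specifications among Moving Convex Obstacles of Bounded Overlap
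}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies when a nominal funnel can be bent around an unsafe region, and at what cost. We consider fully actuated control-affine systems with unknown drift. The unsafe sets are convex, have diameter at most $D$, and move and deform at bounded speed. They may overlap, provided that no safe point is within distance $\delta\le D$ of more than $p$ of them. The nominal trajectory may run through them, but it must start $\delta$ away from them and keep a distance of order $D^2/\delta$ from the boundary of the state space. We first show that a circumvent function acting in any $p+1$ prescribed coordinates keeps the state safe and within $O(D^2/\delta)$ of the nominal trajectory, using only current local information, and that $p$ coordinates can fail. Our main result concerns arbitrarily small targets. If the nominal trajectory also ends $\delta$ away from the unsafe sets, and their motion is known in advance, then any $2p+1$ coordinates suffice to bring the funnel exactly back to its nominal position at a prescribed time. In both cases, the funnel moves at most $O((D/\delta)^2\log(2D/\delta))$ times faster than the nominal trajectory and the unsafe sets combined, and one more coordinate removes the logarithm. This factor depends neither on the dimension, nor on the number of unsafe sets, nor on the size of the state space. For the first result, the quadratic factor is shown to be optimal.
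\end{abstract}

\section{Introduction}

A reach-avoid-stay (RAS) specification asks a system to arrive at a target without entering an unsafe region or leaving its state space. Such tasks are the elementary steps of most temporal-logic missions. A synthesis method for them should therefore be guaranteed to succeed, and its cost should remain moderate when the state has many components.

Symbolic control \cite{Tabuada} provides guarantees by searching a finite abstraction, whose size is typically exponential in the dimension. Barrier-based control \cite{CBF} needs no abstraction, but safety filtering alone does not ensure that the target is reached. For general obstacles these difficulties are intrinsic. Complete planners take time exponential in the dimension \cite{Canny}, and so does online navigation \cite{BKS}. Among $n_u$ overlapping convex sets in $\R^n$, a path may need on the order of $n_u^n$ segments \cite{BMS}. Planning with bounded speed among moving obstacles is PSPACE-hard already in $\R^3$ \cite{ReifSharir}.

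Stronger guarantees are available when the obstacles are kept apart. Navigation functions handle disjoint convex obstacles under curvature conditions \cite{PKR}, and hybrid feedback handles separated ellipsoids in any dimension \cite{BBD}. In the plane, there are path-length bounds for non-overlapping convex obstacles \cite{BRS} and convergence guarantees among separated moving obstacles \cite{MHS}.

Funnel-based control \cite{PPC} offers a closed-form law that confines the state to a prescribed time-varying box. Das and Jagtap \cite{DJ} brought obstacle avoidance into this framework. They start from a nominal funnel, add a \emph{circumvent function} in one coordinate wherever an unsafe set is hit, and repeat with random choices. Their conclusion is conditional on the termination of this loop. The approach has since developed into spatiotemporal tubes, with prescribed arrival times \cite{DJ2} and time-varying unsafe sets \cite{DBJ}. In \cite{DBJ}, a tube is certified if a sampled optimization program attains a sufficiently negative value. These works do not say in advance whether a safe funnel will be found, how many coordinates must be modified, or how far and how fast the funnel must move.

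This paper answers these questions for convex unsafe sets of diameter at most $D$ that move at bounded speed. The governing quantity is the \emph{contact number} $p$, which bounds the number of unsafe sets within distance $\delta$ of a safe point. Let $V$ bound the sum of the speeds of the unsafe sets and of the nominal trajectory. Suppose that the latter starts $\delta$ away from the unsafe sets and keeps a distance of order $D^2/\delta$ from the boundary of the state space. For fully actuated systems, we prove the following.
\begin{enumerate}
\item Any $p+1$ coordinates suffice to follow the nominal trajectory safely and causally, with error $O(D^2/\delta)$ (Theorem \ref{thm:causal}). Up to a logarithm, the required speed is $O((D/\delta)^2V)$. Neither the count $p+1$ nor the exponent $2$ can be lowered (Section \ref{sec:worst}).
\item If the nominal trajectory also ends $\delta$ away from the unsafe sets, and their motion is known, then any $2p+1$ coordinates suffice to arrive \emph{exactly and on time}, with bounds of the same order (Theorem \ref{thm:fold}). For static sets and $2p<n$, it follows that the distance through the free space between two points with clearance $\delta$ exceeds their Euclidean distance by a factor that depends only on $D/\delta$ (Corollary \ref{cor:stretch}).
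\item Under the same conditions, exact arrival is possible with only $p+1$ coordinates, but our speed bound is then exponential in $p$ (Theorem \ref{thm:top}).
\end{enumerate}
To our knowledge, the first two are the first guarantees among overlapping convex obstacles whose cost is polynomial in $D/\delta$ and independent of the dimension, the number of obstacles, and the size of the arena.

The construction borrows several ideas. Moving in the null space of the active constraints is familiar from redundant manipulators \cite{MK} and from discrepancy theory \cite{BF,LM}. Choosing the sign of each step so that a convex potential grows is the basic move of balancing games \cite{Spencer,KS}. Such a walk frees the funnel from nearby obstacles, but it does not control where the funnel ends up. We add a sign rule that keeps the walk confined indefinitely, and a folding of the time axis that makes it return exactly. The folding is related to couplings of diffusions \cite{LR} and to bidirectional planning \cite{KL}. Theorem \ref{thm:top} rests on a localized form of the classical nerve argument \cite{Bjorner}.

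\section{Preliminaries and Problem Formulation}\label{sec:prob}

\subsection{Notations}
We write $[a;b]$ for the set of integers from $a$ to $b$. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The closed Euclidean ball with center $x$ and radius $R$ is $\Ball(x,R)$, the Euclidean distance from $x$ to a set $A$ is $\dist(x,A)$, and the interior of $A$ is $int(A)$. For an index set $I$, the vector $x_I$ consists of the entries $x_i$, $i\in I$.

\subsection{System Definition}
The plant is
\begin{align}
\mathcal{S}:\ \dot x=f(x)+g(x)u, \label{eqn:sys}
\end{align}
with state $x(t)\in\R^n$, input $u(t)\in\R^m$, and a compact state space $\X\subset\R^n$. The controller will use $g$ but not $f$.

\begin{assumption}\label{as:sys}
The maps $f$ and $g$ are locally Lipschitz, and the system is fully actuated, i.e., $g(x)g(x)^T$ is positive definite at every $x$.
\end{assumption}

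\subsection{Problem Formulation}
The unsafe region at time $t$ is $\U(t)=\bigcup_{j\in[1;n_u]}\Obs^j(t)$.

\begin{assumption}\label{as:obs}
There are constants $D,\delta>0$, $v_u\ge0$, and $p\in\N$, $p\ge1$, such that:
\begin{enumerate}
\item[(i)] each $\Obs^j(t)$ is nonempty, compact, and convex, with diameter at most $D$;
\item[(ii)] for each $x$ and $j$, the map $t\mapsto\dist(x,\Obs^j(t))$ is $v_u$-Lipschitz;
\item[(iii)] for each $t$ and each $x\notin\U(t)$, at most $p$ indices $j$ satisfy $\dist(x,\Obs^j(t))\le\delta$.
\end{enumerate}
\end{assumption}

We call $p$ the contact number. The following constants are used throughout:
\begin{align}
h=\frac{\delta}{8},\quad \Db=D+2\delta,\quad \kappa=\frac{\Db}{h},\quad \rho=\frac{\Db^2}{h}. \label{eqn:const}
\end{align}
Thus $\kappa=8D/\delta+16\ge16$ and $\rho=\kappa\Db=\kappa^2h$.

\begin{problem}\label{prob}
Given the system (\ref{eqn:sys}), an initial state $x(0)$, a target $\T\subset\X$, and a time $t_f>0$, find a closed-form control law under which $x(t_f)\in\T$ and $x(t)\in\X\setminus\U(t)$ for all $t\in[0,t_f]$.
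\end{problem}

As in \cite{DJ}, we start from a nominal solution that ignores the unsafe region. It is described by a continuously differentiable curve $r$ with $r(0)=x(0)$, for instance a straight line to the target. We fix $V>0$ with $V\ge v_u+\sup_t\|\dot r(t)\|$.

\begin{assumption}\label{as:nom}
We have $\dist(r(0),\U(0))\ge\delta$, and $\Ball(r(t),2\rho)\subset\X$ for all $t$.
\end{assumption}

The designer also chooses a linear subspace $E\subset\R^n$ in which the nominal funnel may be displaced. If $E$ is spanned by some of the coordinate axes, the remaining coordinates keep their nominal funnels.

\begin{definition}\label{def:circ}
A \emph{circumvent function in $E$} is a continuously differentiable map $\beta$ with values in $E$ such that $\beta(0)=0$ and, for all $t$,
\begin{align}
\|\beta(t)\|\le\tfrac32\rho,\qquad \dist\big(r(t)+\beta(t),\U(t)\big)\ge2h. \label{eqn:circ}
\end{align}
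\end{definition}

\begin{remark}
Assumption \ref{as:obs} does not restrict $n_u$, the shapes of the sets, or their overlaps deep inside $\U(t)$. Sets at mutual distance more than $2\delta$ have $p=1$. With $p=2$, they may already form chains, loops, and lattices. Decreasing $\delta$ preserves (iii), so any safe initial state meets the first part of Assumption \ref{as:nom} for a suitable $\delta$, at the price of a larger $\rho$.
\end{remark}

\section{Controller for a Given Circumvent Function}\label{sec:control}
This section reduces Problem \ref{prob} to the construction of $\beta$ by a standard prescribed-performance argument \cite{PPC}. Choose a half-width $w\in(0,2h/\sqrt n]$ and impose the funnel constraints
\begin{align}
\underbrace{r_i(t)+\beta_i(t)-w}_{\gamma_{i,L}(t)}<x_i(t)<\underbrace{r_i(t)+\beta_i(t)+w}_{\gamma_{i,U}(t)} \label{eqn:funnel}
\end{align}
for $i\in[1;n]$. The normalized and transformed errors are
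\begin{align*}
e_i=\frac{x_i-r_i(t)-\beta_i(t)}{w},\qquad \varepsilon_i=\ln\left(\frac{1+e_i}{1-e_i}\right).
\end{align*}

\begin{theorem}\label{thm:control}
Let Assumptions \ref{as:sys} and \ref{as:nom} hold, and let $\beta$ be a circumvent function with $\|\dot r+\dot\beta\|\le S$. For any $\hat k>0$, the control law
\begin{align}
u(x,t)=-\hat k\,g(x)^T\big(g(x)g(x)^T\big)^{-1}\varepsilon(x,t) \label{eqn:control}
\end{align}
enforces (\ref{eqn:funnel}) on the whole horizon. In particular, $x(t)\in\Ball(r(t),2\rho)\setminus\U(t)$. Moreover, $\|g(x)u\|_\infty\le F+S$, where $F=\max_{x\in\X}\|f(x)\|_\infty$.
\end{theorem}

\begin{proof}
A point satisfying (\ref{eqn:funnel}) is at distance less than $2h$ from $r(t)+\beta(t)$. By (\ref{eqn:circ}), it lies outside $\U(t)$ and inside $\Ball(r(t),2\rho)\subset\X$. On the set (\ref{eqn:funnel}), the closed loop is locally Lipschitz in $x$ and continuous in $t$, so it has a unique maximal solution. Along this solution,
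\begin{align*}
w\dot e_i=f_i(x)-\dot r_i-\dot\beta_i-\hat k\varepsilon_i .
\end{align*}
Hence $|e_i|$ decreases whenever $\hat k|\varepsilon_i|>F+S$. Since $e(0)=0$, we obtain $\hat k|\varepsilon_i|\le F+S$ throughout. The error $e$ therefore remains in a compact subset of $(-1,1)^n$, and the solution extends to the whole horizon.
\end{proof}

The input effort is thus determined by the speed of $\beta$. The rest of the paper bounds this speed.

\section{Causal Design for Reach-Avoid-Stay Specifications}\label{sec:causal}
We work in the frame of the nominal trajectory, where the unsafe sets become $\Obs^j(t)-r(t)$. Time is divided into short rounds. In each round, the offset $\beta$ first spends part of its clearance on a small step toward the origin, and then regains clearance by a walk that is tangent to all nearby sets.

Section \ref{sec:small} applies the same construction to another family of sets, so we describe it for a general family $\{\Oo^j\}$ with contact number $q<\dim E$. Put
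\begin{align}
\Lambda_q=\begin{cases}\log_2\kappa & \text{if }\dim E=q+1,\\ 1 & \text{if }\dim E\ge q+2.\end{cases} \label{eqn:Lambda}
\end{align}

\subsection{Design of One Round}
During the design of a round, the sets are frozen. Let $d_j(z)=\dist(z,\Oo^j)$ and $d(z)=\min_jd_j(z)$. For $z\notin\Oo^j$, let $a_j(z)$ be the unit vector pointing to $z$ from its nearest point in $\Oo^j$. It is the gradient of the convex function $d_j$, so
\begin{align}
d_j(z+v)\ge d_j(z)+a_j(z)^Tv\quad\text{for all }v\in\R^n. \label{eqn:convex}
\end{align}

\vspace{0.3cm}
\hrule
\vspace{0.1cm}
\noindent\textbf{Algorithm 1} One round of circumvention
\vspace{0.1cm}
\hrule
\vspace{0.15cm}
\noindent\textbf{Input:} the frozen sets $\Oo^j$ and the current offset $z\in E$\\
\textbf{Output:} a polygonal path in $E$ that starts at $z$
\begin{enumerate}
\item[1.] Move from $z$ toward the origin by $\min(2h,\|z\|)$, and call the resulting point $y$.
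\item[2.] Set $\nu=-y/\|y\|$ (or $\nu=0$ if $y=0$), $\zeta=y$, and $b=h$.
\item[3.] \textbf{while} $d(\zeta)<6h$ \textbf{do}
\item[4.] \quad Choose a unit vector $v\in E$ orthogonal to $a_j(\zeta)$ for all $j$ with $d_j(\zeta)\le\delta$. If $\dim E\ge q+2$, take $v$ orthogonal to $y$ as well.
\item[5.] \quad If $v^T\big(2(\zeta-y)+\Db^2\nu/b\big)<0$, replace $v$ by $-v$.
\item[6.] \quad Move from $\zeta$ to $\zeta+hv$, and update $\zeta$.
\item[7.] \quad If $\nu^T(\zeta-y)\ge2b$, replace $b$ by $2b$.
\item[8.] \textbf{end}
\end{enumerate}
\vspace{0.1cm}
\hrule
\vspace{0.3cm}

The sign rule in line 5 has two purposes. Its first term drives the walk away from $y$, so that the nearby sets are eventually left behind. Its second term prevents the walk from undoing the step of line 1. The variable $b$ relaxes the second term once enough inward progress has been made.

\begin{lemma}\label{lem:round}
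Let the static sets $\Oo^j$ satisfy Assumption \ref{as:obs} with contact number $q<\dim E$. If $z\in E$, $\|z\|\le\rho$, and $d(z)\ge5h$, then Algorithm 1 stops after at most $5\kappa^2\Lambda_q$ iterations. Its path lies in $E\cap\Ball(0,\rho)$, satisfies $d\ge3h$ everywhere, and ends at a point where $d\ge6h$.
\end{lemma}

\begin{proof}
We bound, in turn, the clearance, the extent of the walk, the number of iterations, and the distance from the origin.

\textbf{Step 1.} On the segment from $z$ to $y$, we have $d\ge3h$. We claim that, everywhere on the subsequent walk,
\begin{align}
d_j\ge\min\big(d_j(y),7h\big)\quad\text{for all }j. \label{eqn:clear}
\end{align}
Suppose that this holds up to the current vertex $\zeta$. Then $d(\zeta)>0$, so at most $q$ sets are within $\delta$ of $\zeta$, and the vector $v$ in line 4 exists. If $d_j(\zeta)\le\delta$, then (\ref{eqn:convex}) gives $d_j\ge d_j(\zeta)$ along the next step. If $d_j(\zeta)>\delta=8h$, then $d_j\ge7h$ along that step, since its length is $h$. This proves (\ref{eqn:clear}), and hence $d\ge3h$ on the whole path.

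\textbf{Step 2.} If the loop continues at $\zeta$, then $d_j(\zeta)<6h$ for some $j$. By (\ref{eqn:clear}), $d_j(y)<6h$ too. Since $\Oo^j$ has diameter at most $D$, we get $\|\zeta-y\|<D+12h$. Allowing for the last step, every vertex of the walk satisfies
\begin{align}
\|\zeta-y\|<D+13h\le\Db. \label{eqn:extent}
\end{align}

\textbf{Step 3.} Define the inward progress and the potential
\begin{align*}
\ell(\zeta)=\nu^T(\zeta-y),\qquad \Psi_b(\zeta)=\|\zeta-y\|^2+\frac{\Db^2}{b}\,\ell(\zeta).
\end{align*}
Line 5 ensures $v^T\nabla\Psi_b(\zeta)\ge0$. Therefore
\begin{align}
\Psi_b(\zeta+hv)\ge\Psi_b(\zeta)+h^2. \label{eqn:gain}
\end{align}
Call a maximal run of iterations with the same $b$ a phase. By induction, $\ell<2b$ before each step and $\ell<2b+h\le3b$ after it. In the first phase, $b=h$ and $\Psi_b$ starts at $0$. A later phase starts with $\ell\ge b$, and so with $\Psi_b\ge\Db^2$.

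By (\ref{eqn:extent}), we have $\Psi_b\le\Db^2(1+\ell/b)$. This has two consequences. First, since $\Psi_b$ increases within a phase, $\ell\ge-h$ in the first phase and $\ell\ge0$ in the later ones. Thus
\begin{align}
\ell(\zeta)\ge-h\quad\text{at every vertex of the walk}. \label{eqn:loss}
\end{align}
Second, $\Psi_b\le4\Db^2$ throughout a phase. By (\ref{eqn:gain}), a phase has at most $4\kappa^2$ iterations.

A value $b>h$ is used only after $\ell\ge b$ has occurred, and $\ell\le\Db$. So there are at most $1+\log_2\kappa$ phases. As $\log_2\kappa\ge4$, the number of iterations is at most $5\kappa^2\log_2\kappa$. If $\dim E\ge q+2$, then $\ell\equiv0$ and there is a single phase. On termination, $d\ge6h$ by line 3.

\textbf{Step 4.} Line 1 gives $\|y\|\le\rho-2h$, and (\ref{eqn:loss}) gives $y^T(\zeta-y)\le h\|y\|$. Using (\ref{eqn:extent}) and $\Db^2=\rho h$, every vertex of the walk satisfies
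\begin{align*}
\|\zeta\|^2&\le\|y\|^2+2h\|y\|+\Db^2\\
&\le(\rho-h)^2+\rho h\le\rho^2 .
\end{align*}
By convexity of the ball, the whole path lies in $\Ball(0,\rho)$.
\end{proof}

\subsection{Adaptive Funnel Design}
Now let the sets $\Oo^j(t)$ move, and write $d(z,t)=\min_j\dist(z,\Oo^j(t))$. Fix a period $\tau$, and put $t_k=k\tau$ and $\beta(0)=0$. At time $t_k$, run Algorithm 1 with the sets $\Oo^j(t_k)$ and the offset $z=\beta(t_k)$.

Divide $[t_k,t_{k+1}]$ among the sides of the resulting path in proportion to their lengths. Traverse a side from $\zeta$ to $\zeta'$ according to
\begin{align}
\beta=\zeta+(3s^2-2s^3)(\zeta'-\zeta), \label{eqn:smooth}
\end{align}
where $s\in[0,1]$ is the elapsed fraction of the time allotted to that side. If the path has length zero, $\beta$ stays constant.

\begin{lemma}\label{lem:moving}
Let the sets $\Oo^j(t)$ satisfy Assumption \ref{as:obs} with speed bound $V$ and contact number $q<\dim E$. Let $d(0,0)\ge\delta$ and $0<\tau\le h/V$. Then $\beta$ is well defined, continuously differentiable, and $E$-valued. For all $t$ and $k$,
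\begin{gather*}
\|\beta(t)\|\le\rho,\qquad \|\dot\beta(t)\|\le8\kappa^2\Lambda_q\,h/\tau,\qquad \dot\beta(t_k)=0,\\
d(\beta(t),t)\ge2h,\qquad d(\beta(t_k),t_k)\ge5h .
\end{gather*}
\end{lemma}

\begin{proof}
Within a round, $d(z,t)$ differs from $d(z,t_k)$ by at most $V\tau\le h$. Suppose that $\|\beta(t_k)\|\le\rho$ and $d(\beta(t_k),t_k)\ge5h$, as is the case for $k=0$. Lemma \ref{lem:round} then gives $\|\beta(t)\|\le\rho$ and $d(\beta(t),t)\ge3h-h$ during the round. It also gives $d(\beta(t_{k+1}),t_{k+1})\ge6h-h$, which continues the induction.

The cubic in (\ref{eqn:smooth}) has zero slope at both ends and slope at most $3/2$. Hence $\beta$ is continuously differentiable, and $\dot\beta(t_k)=0$. The path of a round has length at most $(2+5\kappa^2\Lambda_q)h$, and $\frac32(2+5\kappa^2\Lambda_q)\le8\kappa^2\Lambda_q$. This is the speed bound.
\end{proof}

\subsection{Controller Design}
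The controller is assembled in three stages.

\textbf{Stage I.} Choose the nominal trajectory $r$ and the subspace $E$.

\textbf{Stage II.} Generate $\beta$ as above, with $\Oo^j(t)=\Obs^j(t)-r(t)$, $q=p$, and $\tau=h/V$.

\textbf{Stage III.} Apply (\ref{eqn:control}) to the funnel (\ref{eqn:funnel}).

\begin{theorem}\label{thm:causal}
Let Assumptions \ref{as:sys}--\ref{as:nom} hold on a finite or infinite horizon, and let $E$ be any subspace with $\dim E\ge p+1$. Then Stage II produces a circumvent function in $E$ with
\begin{align}
\|\beta\|\le\rho,\qquad \|\dot\beta\|\le8\kappa^2\Lambda_pV. \label{eqn:causal}
\end{align}
Each round uses only the current state of the unsafe sets within distance $D+4\delta$ of the funnel center. The law (\ref{eqn:control}) keeps $x(t)\in\X\setminus\U(t)$ and $\|x(t)-r(t)\|\le2\rho$ at all times. In particular, it solves Problem \ref{prob} whenever $\Ball(r(t_f),2\rho)\subset\T$.
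\end{theorem}

\begin{proof}
The sets $\Obs^j(t)-r(t)$ satisfy Assumption \ref{as:obs} with speed bound $V$ and contact number $p$, and $d(0,0)\ge\delta$. Lemma \ref{lem:moving} gives (\ref{eqn:circ}) and (\ref{eqn:causal}). By (\ref{eqn:extent}), the path of a round stays within $2h+\Db$ of its first point, and Algorithm 1 only uses sets within $\delta$ of this path. Since $2h+\Db+\delta\le D+4\delta$, the locality claim follows. Theorem \ref{thm:control} gives the rest.
\end{proof}

\begin{remark}
The motion of the unsafe sets need not be known in advance and may be adversarial. An iteration needs one projection for each nearby set and a nonzero solution of at most $p+1$ homogeneous linear equations. When no set is near, the loop is skipped and line 1 returns the funnel to its nominal position.
\end{remark}

\section{Extension to Arbitrarily Small Targets}\label{sec:small}
Theorem \ref{thm:causal} needs a target of radius $2\rho$. The obstacle to a smaller target is that a round gains only $2h$ in a direction of our choice, while regaining clearance may displace the funnel by about $D$ in a direction dictated by the unsafe sets. We now arrange that $\beta(t_f)=0$ exactly.

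\begin{assumption}\label{as:end}
We have $r(t_f)\in int(\T)$ and $\dist(r(t_f),\U(t_f))\ge\delta$. The sets $\Obs^j(t)$, $t\in[0,t_f]$, are known in advance.
\end{assumption}

\subsection{Folding the Time Axis}
We look for an offset that retraces its own path, i.e., $\beta(t_f-t)=\beta(t)$. Such an offset returns to zero automatically. In exchange, at each $t\le t_f/2$ it must avoid two families of sets, those of time $t$ and those of time $t_f-t$. Exact arrival thus becomes a problem of avoidance alone, with twice the contact number.

\begin{theorem}\label{thm:fold}
Let Assumptions \ref{as:sys}--\ref{as:end} hold, and let $E$ be any subspace with $\dim E\ge2p+1$. Then there is a circumvent function in $E$ with
\begin{align}
\beta(t_f)=0,\qquad \|\beta\|\le\rho,\qquad \|\dot\beta\|\le16\kappa^2\Lambda_{2p}V. \label{eqn:fold}
\end{align}
It is computed in at most $Vt_f/h$ rounds of Algorithm 1, each with at most $5\kappa^2\Lambda_{2p}$ iterations. If $w\le2h/\sqrt n$ is chosen so that $r(t_f)+[-w,w]^n\subset\T$, the law (\ref{eqn:control}) solves Problem \ref{prob}.
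\end{theorem}

\begin{proof}
If $Vt_f<2h$, then $\dist(r(t),\U(t))\ge6h$ throughout, and we take $\beta\equiv0$. Otherwise, put $K=\lceil Vt_f/(2h)\rceil$ and $\tau=t_f/(2K)$. Then $K\le Vt_f/h$ and $h/(2V)\le\tau\le h/V$.

For $t\in[0,t_f/2]$, consider the $2n_u$ sets
\begin{align*}
\Oo^{j}(t)&=\Obs^j(t)-r(t),\\
\Oo^{n_u+j}(t)&=\Obs^j(t_f-t)-r(t_f-t),\qquad j\in[1;n_u].
\end{align*}
They are compact and convex, have diameter at most $D$, and obey the speed bound $V$. If $z$ lies in none of them, then $r(t)+z\notin\U(t)$ and $r(t_f-t)+z\notin\U(t_f-t)$. By Assumption \ref{as:obs}(iii), at most $p$ sets of each kind are within $\delta$ of $z$. The combined family therefore has contact number $2p<\dim E$. At $t=0$, all its sets are at least $\delta$ away from the origin, by Assumptions \ref{as:nom} and \ref{as:end}.

Lemma \ref{lem:moving} yields $\beta$ on $[0,t_f/2]$ in $K$ rounds, with the two norm bounds in (\ref{eqn:fold}). Extend it by $\beta(t_f-t)=\beta(t)$. Since $t_f/2=K\tau$, we have $\dot\beta(t_f/2)=0$, so the extension is continuously differentiable. Clearance $2h$ from the first $n_u$ sets gives (\ref{eqn:circ}) on $[0,t_f/2]$, and clearance $2h$ from the others gives it on $[t_f/2,t_f]$. Finally, $\beta(t_f)=\beta(0)=0$. The funnel at time $t_f$ is therefore contained in $\T$, and Theorem \ref{thm:control} completes the proof.
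\end{proof}

For static sets, the theorem bounds the intrinsic geometry of the free space.

\begin{corollary}\label{cor:stretch}
Let static unsafe sets in $\R^n$ satisfy Assumption \ref{as:obs} with $2p<n$, and define $\Lambda_{2p}$ with $E=\R^n$. Any two points $x,x'$ at distance at least $\delta$ from $\U$ are joined by a curve of length at most
\begin{align*}
\big(1+16\kappa^2\Lambda_{2p}\big)\,\|x-x'\| .
\end{align*}
The curve stays at least $\delta/4$ away from $\U$ and within $\rho$ of the segment from $x$ to $x'$.
\end{corollary}

\begin{proof}
Let $r$ traverse the segment at unit speed, so that $V=1$ and $t_f=\|x-x'\|$. The construction of $\beta$ in Theorem \ref{thm:fold} does not involve $\mathcal S$, $\X$, or $\T$. The curve $r+\beta$ has the stated properties.
\end{proof}

\begin{remark}
Both $\beta$ and $\dot\beta$ vanish at the two ends of the horizon, so the construction can be concatenated. The funnel can then pass through any finite sequence of nominal waypoints at their prescribed times, provided each is $\delta$ away from the unsafe region at that time. If the unsafe sets are static and $\dot r(t_f)=0$, freezing the funnel at $t_f$ keeps the state safe and in $\T$ forever.
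\end{remark}

\subsection{Exact Arrival with Fewer Coordinates}
When $p<\dim E\le2p$, the folding argument does not apply. Exact arrival is still possible, but we obtain it by a topological argument whose cost is exponential in $p$.

We use the Brouwer degree $\deg(\pi,\Omega,z)$ of a continuous map $\pi:\overline\Omega\to E$, where $\Omega\subset E$ is bounded and open and $z\notin\pi(\partial\Omega)$ \cite[Ch.~1]{Deimling}. It is invariant under homotopies that avoid $z$ on $\partial\Omega$, and it is constant on each component of $E\setminus\pi(\partial\Omega)$. For the identity map, it equals $1$ if $z\in\Omega$ and $0$ otherwise.

\begin{theorem}\label{thm:top}
Let Assumptions \ref{as:sys}--\ref{as:end} hold, and let $\dim E\ge p+1$. Then there is a circumvent function in $E$ with $\beta(t_f)=0$ and $\|\dot\beta\|\le3(5\kappa^2)^{p+1}V$. With $w$ as in Theorem \ref{thm:fold}, the law (\ref{eqn:control}) solves Problem \ref{prob}.
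\end{theorem}

\begin{proof}
Passing to a subspace, assume $\dim E=p+1$. If $Vt_f<h$, take $\beta\equiv0$. Otherwise, let $K=\lceil Vt_f/h\rceil$ and $\tau=t_f/K$, so that $h/(2V)\le\tau\le h/V$. Run $K-1$ rounds with $\Oo^j(t)=\Obs^j(t)-r(t)$, and freeze the sets at time $t_{K-1}$. Put $z_1=\beta(t_{K-1})$ and $z_2=0$. By Lemma \ref{lem:moving} and Assumption \ref{as:end}, both points have norm at most $\rho$ and satisfy $d\ge5h$.

Let $R=\rho+2\Db$, and let $\Omega$ be the component of $z_1$ in the open set $\{z\in E:\|z\|<R,\ d(z)>4h\}$. We show that $z_2\in\Omega$, and then connect $z_1$ to $z_2$ in the last round.

\textbf{Step 1.} Let $W_j=\{z\in E:d_j(z)<5h\}$. Each $W_j$ is convex, has diameter at most $\Db$, and contains neither $z_1$ nor $z_2$. For every nonempty index set $\sigma$ with $\bigcap_{j\in\sigma}W_j\ne\emptyset$, fix a point $y_\sigma$ in this intersection. On the compact set $\Gamma=\{z\in\partial\Omega:d(z)=4h\}$, define
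\begin{align*}
\pi(z)=\frac1h\int_{4h}^{5h}y_{\sigma(z,\theta)}\,d\theta,\qquad \sigma(z,\theta)=\{j:d_j(z)<\theta\}.
\end{align*}
This map is continuous by dominated convergence. For fixed $z$, the sets $\sigma(z,\theta)$ with $4h<\theta\le5h$ are nested, nonempty, and of size at most $p$. Thus $\pi(z)$ is a convex combination of at most $p$ points $y_\sigma$. It follows that $\pi(\Gamma)$ lies in a finite union of simplices of codimension at least two in $E$.

If $z\in\Gamma$ and $d_j(z)=4h$, then $j$ belongs to all these index sets. Hence the segment from $z$ to $\pi(z)$ lies in $W_j$, and $\|\pi(z)-z\|\le\Db$. By the Tietze theorem, followed by a retraction onto a ball, $\pi$ extends continuously to $\overline\Omega$ with this same bound.

\textbf{Step 2.} Every point of $\partial\Omega\setminus\Gamma$ has norm $R$. So the straight homotopy from the identity to $\pi$ keeps $\partial\Omega\setminus\Gamma$ at norm at least $\rho+\Db$, and it keeps $\Gamma$ inside $\bigcup_jW_j$. On $\partial\Omega$, it therefore avoids $z_1$ and $z_2$. Consequently, $\deg(\pi,\Omega,z_i)$ is $1$ if $z_i\in\Omega$ and $0$ otherwise.

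The compact set $\pi(\partial\Omega)$ misses small balls around $z_1$ and $z_2$. A generic segment between these balls misses the simplices of Step 1 and stays at norm less than $\rho+\Db$. Hence $z_1$ and $z_2$ lie in the same component of $E\setminus\pi(\partial\Omega)$. Their degrees agree, and so $z_2\in\Omega$.

\textbf{Step 3.} Take a maximal subset of $\Omega$ with mutual distances at least $h/2$. Comparing volumes, it has at most
\begin{align*}
(1+4R/h)^{p+1}=(1+8\kappa+4\kappa^2)^{p+1}\le(5\kappa^2)^{p+1}
\end{align*}
points. The open balls of radius $h/2$ around them cover the connected set $\Omega$. So $z_1$ and $z_2$ are joined by a polygonal path with vertices in $\Omega$, sides of length at most $h$, and total length at most $(5\kappa^2)^{p+1}h$. On this path, $d\ge3h$ and $\|z\|\le R\le\frac32\rho$.

Traverse it during the last round according to (\ref{eqn:smooth}). The sets move by at most $h$, so (\ref{eqn:circ}) holds. The speed is at most $3(5\kappa^2)^{p+1}V$, which also exceeds the bound for the earlier rounds. Theorem \ref{thm:control} completes the proof.
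\end{proof}

\section{Worst-Case Examples}\label{sec:worst}
We give two analytical examples that test the bounds. In both, $\X$ may be as large as desired. The first shows that the count $p+1$ in Theorems \ref{thm:causal} and \ref{thm:top} cannot be lowered.

\begin{proposition}\label{prop:count}
For $1\le p\le n$, there are static unsafe sets with contact number $p$, a straight nominal trajectory satisfying Assumptions \ref{as:nom} and \ref{as:end}, and a coordinate subspace $E$ of dimension $p$ in which no circumvent function exists. For $p=n$, Problem \ref{prob} itself can be infeasible.
\end{proposition}

\begin{proof}
Let $E=\R^p\times\{0\}$, and let the unsafe sets be the $2p$ facets of the cube $[-1,1]^p\times\{0\}$. With $\delta=1/2$, no point is within $\delta$ of two opposite facets, so the contact number is $p$. Let $r(t)=(t,0,\dots,0)$. A safe continuous curve in $E$ that starts at the origin cannot leave the cube. Thus $\|\beta(t)\|\ge t-1$, which contradicts (\ref{eqn:circ}) for $t_f>\frac32\rho+1$. If $p=n$, no safe trajectory reaches any target outside the cube.
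\end{proof}

The second example shows that the quadratic speed in (\ref{eqn:causal}) is needed for safety alone, even when the future is known. Two plates close on the state, which can escape only by passing a long sequence of gates one at a time.

\begin{proposition}\label{prop:speed}
For every $n\ge4$ and $v_u>0$, there are unsafe sets in $\R^n$ satisfying Assumption \ref{as:obs} with $p=n-2$ and $D/\delta=18\sqrt n$, such that $\dist(0,\U(0))\ge\delta$ and the following holds. Every absolutely continuous curve that starts at the origin and is safe on $[0,1/v_u]$ has average speed at least $(D/\delta)^2v_u/2000$ on that interval.
\end{proposition}

\begin{proof}
Partition $[1;n-1]$ into $M=\lfloor(n-1)/3\rfloor$ blocks $I_1,\dots,I_M$, each of size at least three. Let $Q=[-3,3]^n$, $D=6\sqrt n$, and $\delta=1/3$. The unsafe sets are the following subsets of $Q$, one for each choice of sign:
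\begin{itemize}
\item \emph{walls} $\{x_i=\pm3\}$, for $i\in I_l$ and $l<M$;
\item \emph{gates} $\{x_i=\pm1,\ \|x_{I_{l-1}}\|_\infty\le2\}$, for $i\in I_l$ and $l\ge2$;
\item \emph{plates} $\{x_n=\pm\max(1-v_ut,0)\}$.
\end{itemize}
Conditions (i) and (ii) hold, and $\dist(0,\U(0))=1$.

\textbf{Step 1.} We count the sets within $\delta$ of a point $x$. Each coordinate $i<n$ contributes at most one wall or gate, and there are two plates. If no gate is near $x$, then block $I_M$ contributes nothing. Otherwise, let $l$ be the smallest index of a block with a gate near $x$. Then $\|x_{I_{l-1}}\|_\infty\le7/3$, so no wall of block $I_{l-1}$ is near $x$, and by minimality no gate of that block is. In both cases, a whole block contributes nothing. The count is at most $(n-1)-3+2=n-2$.

\textbf{Step 2.} Let $x(\cdot)$ be a safe curve from the origin. Let $t^*$ be the first time at which one of three events occurs: $\|x_{I_M}\|_\infty=2$; or $|x_i|=3$ for some $i$ in another block; or $|x_n|=1-v_ut$. By continuity, the third event occurs by time $1/v_u$, so $t^*\le1/v_u$. Also, $x(t)\in Q$ on $[0,t^*]$. The second and third events would place $x(t^*)$ on a wall or a plate. Hence $\|x_{I_M}(t^*)\|_\infty=2$.

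\textbf{Step 3.} Let $\underline t_l$ and $\overline t_l$ be the first times at which $\|x_{I_l}\|_\infty$ equals $1$ and $2$, respectively. Then $\overline t_M=t^*$. Suppose that $l\ge2$ and $\overline t_l\le t^*$. At time $\underline t_l<\overline t_l$, the curve avoids the gates only if $\|x_{I_{l-1}}\|_\infty>2$. Therefore $\overline t_{l-1}<\underline t_l$. By downward induction, the $M$ intervals $[\underline t_l,\overline t_l]$ are disjoint and contained in $[0,t^*]$.

The curve travels a distance of at least $1$ in each interval. Its average speed on $[0,1/v_u]$ is thus at least $Mv_u$, and $M\ge n/6=(D/\delta)^2/1944$.
\end{proof}

Theorem \ref{thm:causal} applies to this example with $r\equiv0$, $V=v_u$, $E=\R^n$, and $\Lambda_p=1$. The upper and lower bounds then differ only by an absolute constant.

\begin{remark}
Proposition \ref{prop:speed} has $p$ close to $n$, so it does not establish optimality of the exponent in Theorem \ref{thm:fold}. There, we only know that a factor of order $D/\delta$ is necessary. Indeed, two points on the axis of a flat $(n-1)$-dimensional ball of diameter $D$, at distance $\delta$ on either side of it, cannot be joined by a safe curve shorter than $D$.
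\end{remark}

\section{Conclusion}
We have shown that a nominal funnel can always be repaired among moving convex unsafe sets with contact number $p<n$, provided that it starts clear of them and has a margin of order $D^2/\delta$ inside the state space. Any $p+1$ coordinates give causal safe tracking. When the endpoint is clear and the motion is known, any $2p+1$ coordinates give exact arrival at a prescribed time. In both cases, the synthesis terminates within an explicit number of steps, and the speed factor is nearly quadratic in $D/\delta$ in every dimension.

Two questions remain open. We do not know whether exact arrival has polynomial cost when $p<n\le2p$, nor whether the margin $D^2/\delta$ can be reduced to order $D$ at polynomial speed.

\end{document}
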